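\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Sel}{\mathrm{Sel}}

\begin{document}
\title{The Asymptotically Optimal Code Size for Few Random Deletions and for Two Separated Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over any fixed alphabet, this paper determines up to $o(1)$ the least error probability of a code of length $n$ and given size under $t\le n^{1/4}$ uniformly random deletions.
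For fixed $t$, this gives the maximal code size at every error probability $\varepsilon\in(0,1)$ up to a factor $1+o(1)$, and shows that Levenshtein's upper bound is attained with vanishing error.
The proof uses a recent theorem on covering codes in the binary Hamming space.
By a separate construction, Levenshtein's bound is attained with zero error by binary codes that correct any two deletions at distance at least $n^{4/5}$.
\end{abstract}

\section{Introduction}\label{sec:1}
In 1965, Levenshtein proved that a binary code of length $n$ correcting $t$ deletions has asymptotically at most $t!\,2^n/n^t$ words \cite{lev66}.
For $t=1$ the bound is attained by the VT codes, which are also perfect \cite{lev92}.
For $t\ge2$, the best general existence result that we know in the literature gives $2^n/n^{2t-1+o(1)}$ words \cite{engad}.

Mori and Hagiwara approached the tightness of the bound through perfectness.
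They showed that perfect $t$-deletion codes would attain it, provided that infinitely many of them exist \cite{mori}.
However, Cullina and Kiyavash had lowered the constant in the bound whenever $t$ exceeds the alphabet size \cite{ck}.
Hence that hypothesis fails for $t\ge3$.
For two binary deletions, their bound coincides with Levenshtein's.
Lenz et al.\ studied the covering half of perfectness \cite{lenz}; see also \cite{xie}.

Codes that may fail with small probability are easier to build.
Kas Hanna and El Rouayheb gave explicit ones with redundancy $O(t\log n)$ for random deletions \cite{gc}.
Con and Li obtained redundancy $t\log n+O(\log\log n)$ even against an oblivious adversary \cite{conli}.
General methods do not find the constant in the code size.
The sphere-packing bound for a probabilistic channel, known as the meta-converse \cite{ppv}, determines the best success probability only within a factor $1-1/e$, and this factor cannot be improved for general channels \cite{barman}.

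This paper shows that there is asymptotically no such loss for the deletion channel, over any fixed alphabet and with at most $n^{1/4}$ random deletions.
For a fixed number of deletions, the optimal code size at each error probability is therefore asymptotic to an explicit multiple of Levenshtein's bound.
The multiple tends to $1$ as the error probability tends to $0$.
The main tool is a random selection process which turns a nearly perfect covering of a Hamming space, with large fixed radius, into a nearly perfect packing of prescribed parts of deletion spheres.
The coverings are supplied by a recent preprint \cite{density}.

A second result, independent of \cite{density}, allows no decoding error.
For two binary deletions, Levenshtein's bound is attained, with its constant, once a fraction $O(n^{-1/5})$ of the deletion patterns is excluded, namely those with two positions closer than $n^{4/5}$.
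The zero-error problem with unrestricted patterns is not settled here.

\section{Notation and Preliminaries}\label{sec:2}
An alphabet $\Sigma$ of size $q\ge2$ is fixed throughout, and $\mathbb{B}=\{0,1\}$.
We write $\#X$ for the cardinality of $X$, $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$.
The relations $f\sim g$ and $f\lesssim g$ mean $\lim f/g=1$ and $\limsup f/g\le1$.
A code of length $n$ is a subset of $\Sigma^n$.
Let $M^t(n)$ be the largest size of such a code in which no two words have a common subsequence of length $n-t$.
Levenshtein's bound, in its $q$-ary form, is
$$
L_t(n):=\frac{t!\,q^n}{(q-1)^t n^t}.
$$

\begin{fact}[{\cite{lev66}, \cite[Theorem 2]{ck}}]\label{fact:ck}
For fixed $t$,
$$
M^t(n)\lesssim L_t(n)\cdot\min_{0\le s\le t} q^s\Big/\binom ts .
$$
\end{fact}

Two facts on the Hamming metric will be used.

\begin{fact}[{\cite[Theorem 1.2]{density}}]\label{fact:cover}
For every fixed $R\ge1$, there are codes $H_k\subset\mathbb{F}_2^k$ of covering radius at most $R$ such that
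$\#H_k\sum_{i\le R}\binom ki\sim2^k$ as $k\to\infty$.
\end{fact}

\begin{fact}[\cite{preparata}]\label{fact:prep}
If $r\ge16$ is a power of $4$, there is a set of $2^r/r^2$ vectors of even weight in $\mathbb{F}_2^r$ with minimum distance $6$, the extended Preparata code.
\end{fact}

\begin{definition}[Success probability]
For $\x\in\Sigma^n$ and $\y\in\Sigma^{n-t}$, let $e(\x,\y)$ be the number of $t$-sets of positions whose deletion turns $\x$ into $\y$.
For a code $C$, set
$$
F_t(C):=\binom nt^{-1}\sum_{\y\in\Sigma^{n-t}}\max_{\x\in C}e(\x,\y),
\qquad
P_t(C):=\frac{F_t(C)}{\#C},
$$
with $F_t(\emptyset):=0$.
Let $M^t_\varepsilon(n)$ be the largest size of a code of length $n$ with $P_t(C)\ge1-\varepsilon$.
\end{definition}

Thus $P_t(C)$ is the probability that an optimal decoder recovers a uniformly random codeword after a uniformly random $t$-set of positions is deleted.

\begin{definition}[The function $\Phi_t$]
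Let $G$ be a random variable with $\Pr(G=\ell)=(q-1)q^{-\ell}$ for $\ell\ge1$.
Let $Z_t$ be a product of $t$ independent copies of $G$, and let $\zeta_t:=\E Z_t=(q/(q-1))^t$.
For $\mu>0$, define
$$
\Phi_t(\mu):=\frac1{\zeta_t}\max\bigl\{\E[Z_tf(Z_t)] \bigm| 0\le f\le1,\ \E f(Z_t)\le1/\mu\bigr\}.
$$
\end{definition}

Here $G$ is the length of a typical run, and $Z_t$ is the value of $e(\x,\y)$ at a typical point $\y$ of the deletion sphere of $\x$.
A code of size $\mu L_t(n)$ has room for only a fraction $1/\mu$ of each sphere.
The most likely such fraction has probability $\Phi_t(\mu)$.
The question is whether these parts of the spheres can be packed with almost no overlap and almost no gap.
Our main result says that they can.

\begin{theorem}\label{thm:main1}
There is a sequence $\eta_n\to0$, depending only on $q$, such that the following hold for all integers $1\le M\le q^n$.
\begin{enumerate}
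\item Every code $C\subset\Sigma^n$ of size $M$ satisfies
$P_t(C)\le\Phi_t(M/L_t(n))+\eta_n$ for all $1\le t\le n^{1/4}$.
\item Some code $C\subset\Sigma^n$ of size $M$ satisfies
$P_t(C)\ge\Phi_t(M/L_t(n))-\eta_n$ for all $1\le t\le n^{1/4}$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:size}
Fix $t\ge1$.
There are codes $C_n$ with $\#C_n\sim L_t(n)$ and $P_t(C_n)\to1$.
For every fixed $0<\varepsilon<1$,
$$
M^t_\varepsilon(n)\sim\mu\,\frac{t!\,q^n}{(q-1)^tn^t},
$$
where $\mu>1$ is the unique solution of $\Phi_t(\mu)=1-\varepsilon$.
If $\varepsilon\le\zeta_t^{-2}$, then $\mu=1/(1-\zeta_t\varepsilon)$.
\end{corollary}

\begin{example}
For the binary alphabet and $0<\varepsilon\le4^{-t}$,
$$
M^t_\varepsilon(n)\sim\frac1{1-2^t\varepsilon}\cdot\frac{t!\,2^n}{n^t}.
$$
\end{example}

For the second result, let $\mathrm{dS}^2_{\mathrm{sep}}(\x)$ be the set of words obtained from $\x\in\mathbb{B}^n$ by deleting two positions at distance at least $n^{4/5}$.
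Let $M^2_{\mathrm{sep}}(n)$ be the largest size of a binary code of length $n$ for which these sets are pairwise disjoint.

\begin{theorem}\label{thm:main2}
$$
M^2_{\mathrm{sep}}(n)\sim\frac{2!\,2^n}{n^2}.
$$
Moreover, for codes of maximal size, the disjoint sets $\mathrm{dS}^2_{\mathrm{sep}}(\x)$ cover a fraction $1-o(1)$ of $\mathbb{B}^{n-2}$.
\end{theorem}

Theorem \ref{thm:main1} and Corollary \ref{cor:size} are proved at the end of \S\ref{sec:4}, using the lemmas of \S\ref{sec:3}.
Theorem \ref{thm:main2} is proved in \S\ref{sec:5}.

\section{Lemmas}\label{sec:3}
The statements in this section do not involve deletions.
Let $G^*$ have distribution $\Pr(G^*=\ell)=\ell(q-1)^2q^{-\ell-1}$, and let $Z_t^*$ be a product of $t$ independent copies of $G^*$.
Then $\E g(Z_t^*)=\E[Z_tg(Z_t)]/\zeta_t$ for bounded $g$.

\begin{lemma}\label{lem:phi}
The function $\Phi_t$ is continuous, equals $1$ on $(0,1]$, and is strictly decreasing on $[1,\infty)$.
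Furthermore, for any $\gamma>1$,
\begin{align}
\Phi_t(\mu)&=\frac1{\zeta_t}\min_{\theta\ge0}\Bigl(\frac\theta\mu+\E(Z_t-\theta)_+\Bigr),\label{eq:dual}\\
\Phi_t(\mu)&\le1/\gamma+\Pr(Z_t^*>\mu\zeta_t/\gamma),\label{eq:tail}\\
\Phi_t(\mu)&\le(2^t/\mu)^{1/2}.\label{eq:cs}
\end{align}
\end{lemma}
\begin{proof}
We have $zf(z)\le\theta f(z)+(z-\theta)_+$, with equality if $f=1$ above $\theta$ and $f=0$ below $\theta$.
For $\mu>1$, choose such $\theta$ and $f$ with $\E f(Z_t)=1/\mu$.
For $\mu\le1$, take $\theta=0$ and $f=1$.
This proves (\ref{eq:dual}).
It also shows that $\Phi_t$ is a continuous piecewise linear function of $1/\mu\in(0,1]$ with positive slopes.
Taking $\theta=\mu\zeta_t/\gamma$ gives (\ref{eq:tail}).
The Cauchy--Schwarz inequality gives (\ref{eq:cs}), since $\E G^2/(\E G)^2=1+1/q\le2$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $R\ge1$ and $\delta>0$.
For all large $k$, there is $H\subset\mathbb{F}_2^k$ such that at least $(1-\delta)2^k$ vectors are at distance exactly $R$ from some element of $H$, and
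$$
1-\delta\le\binom kR\frac{\#H}{2^k}\le1+\delta .
$$
\end{lemma}
\begin{proof}
Take $H_k$ from Fact \ref{fact:cover}.
The balls of radius $R-1$ around its elements contain only $O(2^k/k)$ vectors in total.
\end{proof}

Next we define the selection process.
Fix positive integers $t$, $K$ and $k>R:=Kt$, and reals $\lambda,\beta\in(0,1]$.
Let $\Omega$ be a countable set, and assign to each $v\in\Omega$ a set $U(v)\subset\Omega$ of exactly $b$ elements.
Put $\Lambda:=\lfloor\beta b^t\rfloor$.
For each $t$-set $A\subset[k]$ and each tuple $(v_c)_{c\in A}$, choose $\Lambda$ elements of $\prod_{c\in A}U(v_c)$.
For $\bv\in\Omega^k$, let $N(\bv,A)$ be the set of the $\Lambda$ vectors obtained by substituting these elements for $(v_c)_{c\in A}$.
In the rest of this section $b\to\infty$, and all estimates are uniform in $\Omega$, $U$ and $N$.

\begin{definition}[Plans, types and keys]
A \textbf{plan} is a sequence $\pi=(A_1,\dots,A_K)$ of disjoint $t$-subsets of $[k]$.
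Their union is denoted by $S(\pi)$.
Leaving the $i$th entry of $\pi$ blank gives a \textbf{type} $\tau=\pi_{-i}$ of \textbf{stage} $i$.
The union of the entries of $\tau$ is denoted by $T(\tau)$.
For a $t$-set $B$ disjoint from $T(\tau)$, the plan $\tau[B]$ is obtained by filling the blank with $B$.
The \textbf{key} of a pair $(\bv,\pi)$ consists of the set $S(\pi)$ and the coordinates $(v_c)_{c\notin S(\pi)}$.
\end{definition}

There are $J:=R!/(t!)^K$ plans with a given union, and each type can be filled in $D:=\binom{k-R+t}t$ ways.
Hence each stage has $\binom kRJ/D$ types.
Set
$$
\alpha_i:=\frac{e^{-\lambda(i-1)}}J,\qquad p_i:=\frac{\lambda}{\Lambda\alpha_i^{D-1}}.
$$
Note that $p_i=\Theta(b^{-t})$, so $p_i<1$ for large $b$.
Take the following random variables, all independent.
\begin{itemize}
\item For each key, with set $S$, a uniformly random plan with union $S$.
It is called the \emph{colour} of the key.
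\item For each type $\tau$ of stage $i$ and each value of $(v_c)_{c\notin T(\tau)}$, a coin that wins with probability $p_i$.
It is called the \emph{coin} of $(\bv,\tau)$.
\end{itemize}
Define events $O_i$ (``open'') and $\Sel$ (``selected'') recursively.
\begin{itemize}
\item $O_1(\bv,\pi)$: the colour of the key of $(\bv,\pi)$ is $\pi$.
\item $\Sel(\bu,\tau)$, for $\tau$ of stage $i$: the coin of $(\bu,\tau)$ wins, and $O_i(\bu,\tau[B])$ holds for all $D$ sets $B$.
\item $O_{i+1}(\bv,\pi)$: $O_i(\bv,\pi)$ holds, and $\Sel(\bu,\pi_{-i})$ fails for all $\bu\in N(\bv,A_i)$.
\end{itemize}

In the application, $\bv$ is a received word cut into $k$ blocks, and $N(\bv,A)$ consists of insertions into the blocks of $A$.
The word tries $A_1,A_2,\dots$ in turn until it finds a codeword.
Each attempt succeeds with probability about $\lambda$, so it rarely finds two.
A codeword has to avoid the earlier stages at about $n^t$ received words.
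The next lemma shows why only $D$ conditions are needed for this.

\begin{lemma}\label{lem:blind}
The event $O_i(\bv,\pi)$ is determined by the colours and the coins of stages less than $i$.
It is unchanged if the coordinates of $\bv$ in $A_i\cup\dots\cup A_K$ are altered.
\end{lemma}
\begin{proof}
Both claims hold for $i=1$.
Assume them for $i$.
The coin of $(\bu,\pi_{-i})$ does not involve the coordinates in $A_{i+1}\cup\dots\cup A_K$.
Neither do the events $O_i(\bu,\pi_{-i}[B])$, because the plan $\pi_{-i}[B]$ still ends with $A_{i+1},\dots,A_K$.
The values substituted in $N(\bv,A_i)$ depend only on the coordinates in $A_i$.
Hence both claims hold for $i+1$.
\end{proof}

\begin{lemma}\label{lem:indep}
Fix $i\le K$ and $m\ge1$.
Uniformly over all pairs $(\bv^1,\pi^1),\dots,(\bv^m,\pi^m)$ with distinct keys,
$$
\Pr\Bigl(\bigcap_{a=1}^mO_i(\bv^a,\pi^a)\Bigr)=\alpha_i^m+o(1).
$$
\end{lemma}
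\begin{proof}
For $i=1$, this holds exactly because the colours are independent.
Assume the statement for $i$ and every $m$.
Write $A^a$ for the $i$th entry of $\pi^a$, and put $\tau^a:=\pi^a_{-i}$.
A \emph{candidate} is a pair $(a,\bu)$ with $\bu\in N(\bv^a,A^a)$.
Its coin is that of $(\bu,\tau^a)$.
Its \emph{children} are the $D-1$ pairs $(\bu,\tau^a[B])$ with $B\ne A^a$.
For fixed $a$ and $c\in A^a$, at most $b^{t-1}$ candidates have a prescribed value of $u_c$.
We use this bound twice.

First, few candidates share a coin.
Candidates with the same $a$ have distinct coins.
Suppose that $(a,\bu)$ and $(a',\bu')$ share a coin and $a\ne a'$.
Then $\tau^a=\tau^{a'}$, and $\bu,\bu'$ agree outside $T(\tau^a)$.
If $A^a=A^{a'}$, two of the given keys would be equal.
So there is $c\in A^a\setminus A^{a'}$, and $u_c=v^{a'}_c$ is prescribed.
Hence only $O(b^{t-1})$ candidates share a coin with another candidate.

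Second, few keys coincide.
The children of one candidate have distinct keys, since their plans have distinct unions.
The key of a child $(\bu,\tau^a[B])$ records $u_c$ for some $c\in A^a\setminus B$.
Hence only $O(b^{t-1})$ candidates have a child whose key is among the $m$ given keys.
For the same reason, only $O(b^{2t-1})$ pairs of candidates have children with a common key.

Now reveal the coins of stage $i$.
Since $p_i=O(b^{-t})$, with probability $1-O(1/b)$ no shared coin wins, and the given pairs together with all children of winning candidates have distinct keys.
The number $r$ of winning candidates converges in distribution to a Poisson variable with mean $m\Lambda p_i=m\lambda\alpha_i^{1-D}$.

By Lemma \ref{lem:blind}, $O_i(\bu,\pi^a)=O_i(\bv^a,\pi^a)$ for every candidate $(a,\bu)$.
Thus $\bigcap_aO_{i+1}(\bv^a,\pi^a)$ says that $O_i$ holds for the $m$ given pairs and fails for at least one child of each winning candidate.
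The events $O_i$ are independent of the revealed coins.
For each fixed $r$, the induction hypothesis and inclusion--exclusion give the conditional probability
$$
\alpha_i^m(1-\alpha_i^{D-1})^r+o(1).
$$
Averaging over $r$ yields $\alpha_i^me^{-m\lambda}+o(1)=\alpha_{i+1}^m+o(1)$.
\end{proof}

\begin{lemma}\label{lem:select}
\begin{enumerate}
\item For every $\bu$ and every type $\tau$ of stage $i$,
$$\Pr(\Sel(\bu,\tau))=(1+o(1))\lambda\alpha_i/\Lambda .$$
\item Fix $\bv$ and an $R$-set $S$.
For a plan $\pi$ with union $S$, $i\in[K]$ and $\bu\in N(\bv,A_i)$, let $E(\pi,i,\bu)$ be the event that $\bu$ is the only element of $N(\bv,A_i)$ for which $\Sel(\bu,\pi_{-i})$ holds.
These events are pairwise disjoint, and
$$\Pr(E(\pi,i,\bu))\ge(1-\lambda-o(1))\lambda\alpha_i/\Lambda .$$
\end{enumerate}
\end{lemma}
\begin{proof}
The $D$ pairs $(\bu,\tau[B])$ have distinct keys.
By Lemmas \ref{lem:blind} and \ref{lem:indep}, the probability in the first statement is $p_i(\alpha_i^D+o(1))$.

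The event $E(\pi,i,\bu)$ implies $O_i(\bv,\pi)$ and excludes $O_{i+1}(\bv,\pi)$.
It therefore determines $\pi$ as the colour of the key, then $i$, and then $\bu$.
This proves disjointness.

Let $\bu'\ne\bu$ lie in $N(\bv,A_i)$.
If $u'_c\ne u_c$ for all $c\in A_i$, the selections of $\bu$ and $\bu'$ involve two coins and $2D-1$ events $O_i$ with distinct keys.
So both occur with probability $p_i^2(\alpha_i^{2D-1}+o(1))$.
For each of the other $O(b^{t-1})$ vectors $\bu'$, this probability is at most $p_i^2$.
The sum over $\bu'$ is at most $p_i\alpha_i^D(\lambda+o(1))$.
Subtracting it from $\Pr(\Sel(\bu,\pi_{-i}))$ gives the bound.
\end{proof}

\section{Analysis on the Cardinality for Random Deletions}\label{sec:4}
We begin with three immediate properties of $F_t$.
Adding a word to a code increases $F_t$ by an amount in $[0,1]$.
Keeping the best decoded words gives subcodes of every smaller size whose $P_t$ is at least as large.
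Finally, $F_{t+1}(C)\le F_t(C)$, since a decoder can delete one more random letter by itself.

A \emph{run end} of a word is the last position of one of its runs.

\begin{lemma}\label{lem:ends}
Consider the $t$-sets of run ends of $\x$ that contain no two consecutive positions.
Deleting distinct such sets gives distinct words.
\end{lemma}
\begin{proof}
Let $i_1<\dots<i_t$ and $i'_1<\dots<i'_t$ first differ at the $j$th term, with $i_j<i'_j$.
At position $i_j-j+1$, the two results have the letters $x_{i_j+1}$ and $x_{i_j}$.
These differ because $i_j$ is a run end.
\end{proof}

Choose $t$ positions of $\x\in\Sigma^n$ independently and uniformly.
If the ends of their runs are pairwise at distance at least $2$, let $Y_t(\x)$ be the product of the lengths of these runs.
Otherwise let $Y_t(\x)=0$.
In the first case, deleting the chosen positions gives a word $\y$ with $e(\x,\y)\ge Y_t(\x)$.

\begin{lemma}\label{lem:regular}
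For some $c>0$, all but a fraction $O(\exp(-cn^{1/3}))$ of the words $\x\in\Sigma^n$ have the following property.
The total variation distance between $Y_t(\x)$ and $Z_t^*$ is $o(1)$, uniformly in $\x$ and $t\le n^{1/4}$.
\end{lemma}
\begin{proof}
Put $\ell_0=\lceil\log^2n\rceil$.
The number of runs of length $\ell$ in a random word has mean at least $(n-\ell-1)(q-1)^2q^{-\ell-1}$.
Changing one letter changes it by $O(1)$.
By McDiarmid's inequality, outside a set of the stated size it is at least $n(q-1)^2q^{-\ell-1}-n^{2/3}$ for all $\ell\le\ell_0$.

For such a word, the length of the run at a random position is within total variation distance $\ell_0^2n^{-1/3}+\Pr(G^*>\ell_0)=o(n^{-1/4})$ of $G^*$.
The probability that two chosen runs of length at most $\ell_0$ have equal or consecutive ends is $O(t^2\ell_0/n)=o(1)$.
\end{proof}

The next two lemmas specialize the meta-converse \cite{ppv} and Shannon's random coding bound \cite{shannon}.
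In both, $\mu_t:=M/L_t(n)$, and the error terms are uniform in $M$ and $1\le t\le n^{1/4}$.
Note that
\begin{equation}\label{eq:scale}
(1-o(1))\,\mu_t\zeta_t\le M\binom nt\Big/q^{n-t}\le\mu_t\zeta_t .
\end{equation}

\begin{lemma}\label{lem:converse}
Every code $C$ of size $M$ satisfies $P_t(C)\le\Phi_t(\mu_t)+o(1)$.
\end{lemma}
\begin{proof}
We may assume $\mu_t\ge1$.
Then $M\ge q^n(qn)^{-t}$, so only $o(M)$ codewords are exceptions to Lemma \ref{lem:regular}.
Let $\theta$ attain the minimum in (\ref{eq:dual}).
For any other codeword $\x$, Lemmas \ref{lem:ends} and \ref{lem:regular} give
\begin{align*}
\sum_\y\min\{e(\x,\y),\theta\}
&\ge\frac{n^t}{t!}\,\E\bigl[\min\{1,\theta/Y_t(\x)\};\,Y_t(\x)>0\bigr]\\
&\ge\binom nt\Bigl(\frac{\E\min\{Z_t,\theta\}}{\zeta_t}-o(1)\Bigr).
\end{align*}
Since $\sum_\y e(\x,\y)=\binom nt$, it follows that
$$
\sum_\y(e(\x,\y)-\theta)_+\le\binom nt\Bigl(\frac{\E(Z_t-\theta)_+}{\zeta_t}+o(1)\Bigr).
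$$
Now sum $\max_{\x\in C}e(\x,\y)\le\theta+\sum_{\x\in C}(e(\x,\y)-\theta)_+$ over $\y$, and divide by $M\binom nt$.
The statement follows from (\ref{eq:scale}) and $\theta/(\mu_t\zeta_t)\le1$.
\end{proof}

\begin{lemma}\label{lem:random}
For $n\le M\le q^n$, there is a code $C$ of size $M$ such that, for all $1\le t\le n^{1/4}$ and $\gamma>1$,
$$
P_t(C)\ge\Phi_t(\mu_t)-\frac2\gamma-\Pr\Bigl(\frac{\mu_t\zeta_t}\gamma<Z_t^*\le\gamma\mu_t\zeta_t\Bigr)-o(1).
$$
\end{lemma}
\begin{proof}
Take $M$ independent uniform words.
Decode $\y$ to $\x$ if $\x$ is the only one of them with $e(\x,\y)>\gamma\mu_t\zeta_t$.
By Lemma \ref{lem:regular}, the transmitted word passes this test with probability at least $\Pr(Z_t^*>\gamma\mu_t\zeta_t)-o(1)$.
Any other word $\x'$ has $\E e(\x',\y)=\binom nt/q^{n-t}$.
By Markov's inequality and (\ref{eq:scale}), it passes with probability at most $1/(\gamma M)$.
Together with (\ref{eq:tail}), this gives the stated bound for $\E F_t/M$.

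Replacing one word changes $F_t$ by at most $1$.
By McDiarmid's inequality, some outcome has $F_t\ge\E F_t-Mn^{-1/4}$ for all $t\le n^{1/4}$.
Repeated words can then be replaced by new ones.
\end{proof}

Lemma \ref{lem:random} suffices unless $t$ is bounded and $\mu_t$ is bounded away from $0$ and $\infty$.
For that case we cut words into blocks at occurrences of a marker, a standard device (see \cite{bgz}).
Fix $t$ and $k$, and put
$$
d:=\lfloor n/k\rfloor,\qquad w:=\lfloor\sqrt n\rfloor,\qquad h:=\lfloor\tfrac14\log_qn\rfloor .
$$
Let $\x$ have length between $n-t$ and $n$.
Say that $\x$ has a \emph{marker at} $i$ if $x_{i+1}=\dots=x_{i+h}=0$, where $0$ is a fixed letter.
For $j\in[k-1]$, cut $\x$ after the first position $i\in[jd,jd+w]$ at which it has a marker, or after position $jd$ if there is none.
The $k$ resulting \emph{blocks} belong to the set $\Omega$ of words of length at least $d-2w$.
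Let $\sigma(\x)\in\mathbb{F}_2^k$ be the vector of their lengths modulo $2$.

For $v\in\Omega$, let $U(v)$ consist of the words obtained by inserting, just before the $i$th letter of $v$, a letter different from it, where $2w<i\le d-4w$.
These are $b:=(q-1)(d-6w)$ distinct words of $\Omega$.
The inserted letter always has at least $2w$ letters on each side.
The \emph{weight} of $u\in U(v)$ is the length of the run of $u$ containing the inserted letter.

\begin{lemma}\label{lem:parse}
Let $0\le s\le t$.
All but a fraction $o(1)$ of the words $\y\in\Sigma^{n-s}$, with blocks $v_1,\dots,v_k$, have the following properties.
\begin{enumerate}
\item Replace any $s$ blocks $v_c$ by words $u_c\in U(v_c)$, and let $\x$ be the concatenation.
Then the blocks of $\x$ are the concatenated words, and $e(\x,\y)$ is at least the product of the weights of the $u_c$.
\item For each $c$, the weight of a uniformly random element of $U(v_c)$ is within total variation distance $o(1)$ of $G$.
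\end{enumerate}
\end{lemma}
\begin{proof}
A marker occurs at a given position with probability $\Theta(n^{-1/4})$.
Hence, with probability $1-o(1)$, for every $j$ the word $\y$ has a marker in $[jd,jd+w-t]$ and none in $[jd-t,jd-1]$.
The insertions translate the $2w$ letters on each side of the $j$th cut by a common amount $s_j\le t$.
So the first marker of $\x$ in $[jd,jd+w]$ is the translate of that of $\y$.
This identifies the blocks of $\x$.
Deleting any one letter from the run of each inserted letter restores $\y$, which bounds $e(\x,\y)$.

For fixed $\ell$, the expected number of insertions of weight $\ell$ before a given interior position of a random word is $(q-1)\Pr(G=\ell)$.
These numbers are independent for positions more than $\ell$ apart.
The insertion positions of block $c$ differ from the interval $((c-1)d,cd]$ in $O(w)$ places.
The second property now follows from Chebyshev's inequality.
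\end{proof}

Words with these two properties are called \emph{typical}.
The following statement is the core of Theorem \ref{thm:main1}.

\begin{theorem}\label{thm:critical}
Fix $t\ge1$ and $\mu\ge1$, and let $M\sim\mu L_t(n)$.
There are codes $C$ of size $M$ with
$$
P_t(C)\ge\Phi_t(\mu)-o(1),\qquad P_{t-1}(C)\ge1-o(1).
$$
\end{theorem}
\begin{proof}
Fix a small $\delta>0$.
Put $\lambda=\delta$ and $\beta=1/\mu$, and choose $K$ with $e^{-\lambda K}\le\delta$.
Let $R=Kt$.
Choose $k$ so large that Lemma \ref{lem:H} supplies a set $H$, and that $\binom{k-R+t}s\ge(1-\delta)k^s/s!$ for all $s\le t$.
These parameters stay fixed while $n\to\infty$.
The constants in $O(\delta)$ depend only on $t$ and $\mu$.

Run the process of \S\ref{sec:3} with the above $\Omega$ and $U$.
For $N(\bv,A)$, take the $\Lambda$ elements of $\prod_{c\in A}U(v_c)$ with the largest products of weights, breaking ties by a fixed rule.
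Let $H'$ be an independent, uniformly random translate of $H$.
Write $1_T$ for the indicator vector of a set $T$.
A word $\x\in\Sigma^n$ with block vector $\bu$ is put in the random code $C_0$ if some type $\tau$ satisfies
\begin{equation}\label{eq:member}
\sigma(\x)+1_{T(\tau)}\in H'\quad\text{and}\quad\Sel(\bu,\tau).
\end{equation}

\emph{The size.}
By Lemma \ref{lem:select}, the sum over $\tau$ of the probabilities of (\ref{eq:member}) is $(1+o(1))\rho$, where
$$
\rho:=\frac{\#H}{2^k}\cdot\frac{\binom kRJ}D\sum_{i=1}^K\frac{\lambda\alpha_i}\Lambda .
$$
We have
\begin{equation}\label{eq:geom}
1-\delta\le J\sum_{i=1}^K\lambda\alpha_i=\frac{\lambda(1-e^{-\lambda K})}{1-e^{-\lambda}}\le1+\delta
\end{equation}
and $D\Lambda=(1+O(\delta))(q-1)^tn^t/(\mu\,t!)$.
Hence $\rho=(1+O(\delta))M/q^n$, and
\begin{equation}\label{eq:E0}
\E\,\#C_0\le(1+O(\delta))M .
\end{equation}

\emph{Decoding $t$ deletions.}
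Let $\y\in\Sigma^{n-t}$ be typical, with block vector $\bv$.
With probability at least $1-\delta$, there is an $R$-set $S$ with $\sigma(\y)+1_S\in H'$.
Condition on such an $H'$, and fix $S$.
Suppose that an event $E(\pi,i,\bu)$ of Lemma \ref{lem:select} occurs, and let $\x$ be the concatenation of $\bu$.
By Lemma \ref{lem:parse}, $\x$ has block vector $\bu$, and
$$
\sigma(\x)+1_{T(\pi_{-i})}=\sigma(\y)+1_S\in H'.
$$
So $\x\in C_0$, and $e(\x,\y)$ is at least the product of the weights.

For every $A$, this product converges in distribution to $Z_t$ on $\prod_{c\in A}U(v_c)$.
The set $N(\bv,A)$ is asymptotically its top fraction $1/\mu$.
Hence the average product over $N(\bv,A)$ is at least $\mu\zeta_t\Phi_t(\mu)-o(1)$.
Summing over the disjoint events $E(\pi,i,\bu)$ and using (\ref{eq:geom}), we obtain
$$
\E\max_{\x\in C_0}e(\x,\y)\ge(1-O(\delta))\,\mu\zeta_t\Phi_t(\mu).
$$
Summing over typical $\y$ and using (\ref{eq:scale}) gives
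\begin{equation}\label{eq:E1}
\E F_t(C_0)\ge(1-O(\delta))\,M\,\Phi_t(\mu).
\end{equation}

\emph{Decoding $t-1$ deletions.}
Since $P_0=1$ for every code, this step is needed only for $t\ge2$.
Let $\y\in\Sigma^{n-t+1}$ be typical, with block vector $\bv$.
Consider all pairs $(\bu,\tau)$ in which $\bu$ arises from $\bv$ by replacing $t-1$ blocks $v_c$, all with $c\notin T(\tau)$, by elements of $U(v_c)$.
There are $O(n^{t-1})$ such pairs, and they have distinct coins.
Each satisfies (\ref{eq:member}) with probability $\Theta(n^{-t})$, and any two do so with probability $O(n^{-2t})$.
Thus a pair that satisfies (\ref{eq:member}) is the only one with conditional probability $1-O(1/n)$.

The weights in each $U(v_c)$ sum to at least $(1-o(1))b\,\E G\sim qn/k$.
Therefore
$$
\E\max_{\x\in C_0}e(\x,\y)\ge(1-o(1))\,\rho\binom{k-R+t}{t-1}\Bigl(\frac{qn}k\Bigr)^{t-1}.
$$
Summing over typical $\y$ gives
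\begin{equation}\label{eq:E2}
\E F_{t-1}(C_0)\ge(1-O(\delta))\,\rho q^n\ge(1-O(\delta))M .
\end{equation}

\emph{From expectations to one code.}
Let $m=\lceil(t+1)\log_qn\rceil$.
For each prefix $\mathbf{z}\in\Sigma^m$, take an independent copy $C_{\mathbf z}$ of the random code of length $n-m$.
Let $C$ consist of the words $\mathbf{z}\x$ with $\x\in C_{\mathbf z}$.
Then $\#C=\sum_{\mathbf z}\#C_{\mathbf z}$.
Counting only deletions outside the prefix gives $F_s(C)\ge(1-o(1))\sum_{\mathbf z}F_s(C_{\mathbf z})$ for $s\le t$.

Each of these sums has independent terms in $[0,q^{n-m}]$ and mean $O(M)$.
Its variance is therefore $O(q^{n-m}M)=O(M^2/n)$.
Also $q^mL_t(n-m)\sim L_t(n)$.
Hence some outcome $C$ satisfies (\ref{eq:E0}), (\ref{eq:E1}) and, for $t\ge2$, (\ref{eq:E2}), without the expectation signs.
Add arbitrary words, or remove $O(\delta M)$ words, to reach size $M$.
This lowers each $F_s$ by at most $O(\delta M)$.
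Since $\delta$ was arbitrary, the proof is complete.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main1}]
The first statement is Lemma \ref{lem:converse}.
For the second, it is enough to show that every sequence of pairs $(n,M)$ with $n\to\infty$ has a subsequence along which the statement holds with an error $o(1)$.
If $M<n$, take words in which each letter is repeated $\lfloor n^{1/4}\rfloor+1$ times, padded by a common suffix.
They give $P_t=1$ for all $t\le n^{1/4}$.
So let $M\ge n$, and pass to a subsequence along which $\mu_t=M/L_t(n)$ converges in $[0,\infty]$ for every fixed $t$.

Suppose first that every limit is $0$ or $\infty$.
Take the code of Lemma \ref{lem:random}, and fix $\gamma$.
The variable $\log Z_t^*$ is a sum of $t$ independent copies of a nonconstant variable with finite variance.
By the central limit theorem, there is $t_0$ such that the probability in that lemma is at most $1/\gamma$ for all $t\ge t_0$, whatever $\mu_t$ is.
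For each $t<t_0$, this probability tends to $0$ because $\mu_t$ tends to $0$ or $\infty$.
Thus the loss is at most $3/\gamma+o(1)$ uniformly in $t$, and $\gamma$ is arbitrary.

Suppose next that $\mu_t\to\mu\in(0,\infty)$ for some $t$.
If $\mu\ge1$, take the code of Theorem \ref{thm:critical}.
If $\mu<1$, take a subcode of size $M$, with $P_t\to1$, of the code that this theorem gives for the value $1$.
In both cases $P_t\ge\Phi_t(\mu_t)-o(1)$.
By monotonicity, $P_s\ge1-o(1)$ for $s<t$.
For $t<s\le n^{1/4}$, we have $\mu_s/\mu_{s-1}=(q-1)n/s\ge n^{3/4}$.
So (\ref{eq:cs}) gives $\Phi_s(\mu_s)=o(1)$ uniformly in these $s$, and the statement holds for them as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
The first two claims follow from Theorem \ref{thm:main1} and Lemma \ref{lem:phi}.
If $0\le1-1/\mu\le\Pr(Z_t=1)=1/\zeta_t$, the optimal $f$ discards only mass with $Z_t=1$.
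Then $\Phi_t(\mu)=1-(1-1/\mu)/\zeta_t$, which gives the last claim.
\end{proof}

\section{Analysis on the Cardinality for Two Separated Deletions}\label{sec:5}
In this section $q=2$.
A Preparata code will tell the decoder which two pieces of the word were hit, and VT checksums of the pieces will be recovered as erasures.
Combining VT checksums of blocks with an outer code is a known idea; see \cite{abroshan}.
The difficulty is to handle deletions near the boundary of two pieces while losing only a factor $1+o(1)$.
This is done by the second statement of the next lemma.
Its first statement is Levenshtein's argument \cite{lev66} with increasing weights.

Let $d_0,\dots,d_m$ be positive integers with sum $Q$.
For $u\in\mathbb{B}^m$, define
$$
a(u):=\sum_{i=1}^m(d_0+\dots+d_{i-1})u_i\bmod Q\ \in\{0,\dots,Q-1\}.
$$
Call $u$ \emph{$h$-varied} if neither $u_2\cdots u_h$ nor $u_{m-h+1}\cdots u_{m-1}$ is constant.

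\begin{lemma}\label{lem:vt}
Let $u\ne u'$ in $\mathbb{B}^m$ have a common subsequence $v$ of length $m-1$.
\begin{enumerate}
\item We have $a(u)\ne a(u')$.
\item Suppose that $d_i\ge Q_1$ whenever $i\le h$ or $i\ge m-h$.
If $u$ is $h$-varied and $v$ is a prefix or a suffix of $u$, then $\lfloor a(u)/Q_1\rfloor\ne\lfloor a(u')/Q_1\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from $v0$ and move the inserted $0$ leftwards until $0v$ is reached.
Change it to $1$, move it rightwards until $v1$ is reached, and change it back to $0$.
This tour visits every supersequence of $v$ of length $m$.
The two changes of letter add $d_0$ and $d_m$ to $a$ modulo $Q$.
The inserted letter crosses each $v_i$ twice.
One crossing leaves the word unchanged, and the other adds $d_i$.
So $a$ goes exactly once around $\mathbb{Z}/Q\mathbb{Z}$, with a positive step whenever the word changes.
This proves the first statement.

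In the second statement, $u$ is one of $v0$, $0v$, $1v$ and $v1$.
Both letters occur among the $v_i$ with $i\le h$, and among those with $i\ge m-h$.
Hence the steps into and out of $u$ both have size at least $Q_1$.
So $|a(u)-a(u')|\ge Q_1$.
\end{proof}

Let $n$ be large, and let $r$ be the power of $4$ with $10n^{1/5}\le r<40n^{1/5}$.
Put $w=\lfloor\sqrt n\rfloor$ and, in this section, $h=\lceil\log_2n\rceil$.
Cut each $\x\in\mathbb{B}^n$ at fixed positions into $2r-1$ pieces,
$$
\x=u^1g^1u^2g^2\cdots g^{r-1}u^r .
$$
The \emph{guards} $g^j$ have length $w$, and the \emph{cores} $u^j$ have lengths as equal as possible.
The $j$th \emph{segment} is $g^{j-1}u^jg^j$, where $g^0$ and $g^r$ are empty.

Let $I_j$ be the set of positions of $g^j$.
For a word $\mathbf z$ of length $n$ or $n-2$, put $s_j(\mathbf z)=\sum_{i\in I_j}(-1)^iz_i$.
Let $c_j(\mathbf z)\in\mathbb{F}_2$ be $1$ if $s_j(\mathbf z)>0$ and $0$ otherwise, and put $c_0=c_r=0$.
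The vector
$$
\phi(\mathbf z):=(c_0+c_1,\ c_1+c_2,\ \dots,\ c_{r-1}+c_r)\in\mathbb{F}_2^r
$$
has even weight.
Call $\x$ \emph{admissible} if every core is $h$-varied and $|s_j(\x)|\ge5$ for all $j$.
The fraction of inadmissible words is $O(r2^{-h}+r/\sqrt w)=o(1)$.

\begin{lemma}\label{lem:locate}
Let $\y$ arise from an admissible word $\x$ by two deletions at distance at least $n^{4/5}$.
Then $\phi(\y)=\phi(\x)+1_{\{j,j'\}}$ with $j'\ge j+2$, and the deletions lie in the $j$th and the $j'$th segment.
\end{lemma}
\begin{proof}
Suppose that the guard $g^i$ contains no deletion and is preceded by $s$ deletions.
Then $|s_i(\y)-(-1)^ss_i(\x)|\le2s\le4$, so $c_i(\y)=c_i(\x)+s$.
Thus the sequence $c_i(\y)+c_i(\x)$, $0\le i\le r$, is $0$ before the first deletion, $1$ between the deletions, and $0$ after the second.
At a guard containing a deletion it may take either value.
In all cases the sequence changes value exactly twice, each time across a core whose segment contains the corresponding deletion.
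At least two guards lie strictly between the deletions, so $j'\ge j+2$.
\end{proof}

Choose a prime $Q_1$ with $w<Q_1\le2w$.
Let $Q_2$ be the least prime with
$$
Q_1Q_2\ge n/r+1+2(h+1)Q_1 .
$$
Then $Q_1\ge2r$ and $Q_2\ge r$.
By the prime number theorem, $Q_1Q_2\sim n/r$.
For each core length $m$, choose $d_0,\dots,d_m$ with sum $Q_1Q_2$ that satisfy the hypothesis of the second statement of Lemma \ref{lem:vt}.

The \emph{high digit} of a core $u$ is $\lfloor a(u)/Q_1\rfloor$, and its \emph{low digit} is $a(u)\bmod Q_1$.
The low digit of a guard $g$ is $\sum_iig_i\bmod Q_1$.
Let $\mathrm{hi}_j$ be the high digit of the $j$th core, and $\mathrm{lo}_i$ the low digit of the $i$th piece.
Define
$$
\psi(\x):=\Bigl(\sum_j\mathrm{hi}_j,\ \sum_jj\,\mathrm{hi}_j,\ \sum_i\mathrm{lo}_i,\ \sum_ii\,\mathrm{lo}_i\Bigr)\in\mathbb{F}_{Q_2}^2\times\mathbb{F}_{Q_1}^2 .
$$
Two words with equal $\psi$ cannot differ in exactly one or two high digits, nor in exactly one or two low digits.

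\begin{lemma}\label{lem:sepcode}
Let $C$ be the set of admissible words for which $\psi$ has a prescribed value and $\phi$ lies in a prescribed translate of the code of Fact \ref{fact:prep}.
Then the sets $\mathrm{dS}^2_{\mathrm{sep}}(\x)$, $\x\in C$, are pairwise disjoint.
\end{lemma}
\begin{proof}
Suppose that $\x,\x'\in C$ both produce $\y$.
By Lemma \ref{lem:locate}, $\phi(\x)$ and $\phi(\x')$ are at distance at most $4$, so they are equal.
Hence the deletions of both words lie in the same two disjoint segments, one in each.
The words agree outside these segments.

Consider one of the two segments, with core $u$ in $\x$ and $u'$ in $\x'$.
Write the corresponding part of $\y$ as $g\,v\,\tilde g$, where $g$ and $\tilde g$ have the lengths of the two guards.
For $\x$, and likewise for $\x'$, there are three possibilities.
\begin{itemize}
\item The deletion is in the core.
Then the guards are $g$ and $\tilde g$, and $v$ is a subsequence of the core.
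\item The deletion is in the left guard.
Then the right guard is $\tilde g$, and $v$ is a suffix of the core.
The left guard contains the first $w-1$ letters of $g$ as a subsequence.
\item The deletion is in the right guard.
This is symmetric, and $v$ is a prefix of the core.
\end{itemize}
In every case, corresponding nonempty pieces of $\x$ and $\x'$ have a common subsequence that is one letter shorter.

At most two cores of $\x$ and $\x'$ differ, so all high digits agree.
We claim that at most one piece of each segment differs.
If both deletions are in the core, this is clear.
Otherwise $v$ is a prefix or a suffix of $u$ or $u'$, and the second statement of Lemma \ref{lem:vt} gives $u=u'$.
If both guards differed, one deletion would be in each guard.
Then $v$ would be both a prefix and a suffix of $u$, and $u$ would be constant.
This proves the claim.

Hence at most two pieces differ, and so all low digits agree as well.
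Apply the first statement of Lemma \ref{lem:vt} to each piece, using $d_0=\dots=d_{w-1}=1$ and $d_w=Q_1-w$ for the guards.
It follows that $\x=\x'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
A translate of the Preparata code by a uniformly random vector of even weight contains $\phi(\x)$ with probability $2/r^2$.
Averaging also over the value of $\psi$, we find a code in Lemma \ref{lem:sepcode} of size at least
$$
(1-o(1))\,2^n\cdot\frac2{r^2}\cdot\frac1{(Q_1Q_2)^2}\sim\frac{2^{n+1}}{n^2}.
$$

Conversely, by Hoeffding's inequality, all but $o(2^n/n^2)$ words have at least $n/2-n^{2/3}$ runs.
For such a word, Lemma \ref{lem:ends} gives $\#\mathrm{dS}^2_{\mathrm{sep}}(\x)\ge(1-o(1))n^2/8$.
Disjointness in $\mathbb{B}^{n-2}$ then gives $M^2_{\mathrm{sep}}(n)\lesssim2^{n+1}/n^2$.
The same estimate shows that a code of maximal size covers $(1-o(1))2^{n-2}$ words.
\end{proof}

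\section{Conclusion and Remarks}\label{sec:6}
Levenshtein's bound, with its constant, was shown to be the optimal code size in two settings.
One is a fixed number of random deletions with vanishing error, over any fixed alphabet.
The other is two separated binary deletions with zero error.
In the first setting, the whole trade-off between size and error probability was found.
We end with three remarks.

\begin{remark}
Suppose that each letter is deleted independently with probability $p\le n^{-3/4}/2$.
The decoder knows the number of deletions, and this number exceeds $n^{1/4}$ with probability $o(1)$.
The code in Theorem \ref{thm:main1} serves all $t$ at once.
Hence the best success probability of a code of size $M$ is
$$
(1-p)^n+\sum_{1\le t\le n^{1/4}}\binom ntp^t(1-p)^{n-t}\,\Phi_t\bigl(M/L_t(n)\bigr)+o(1),
$$
uniformly in $M$ and $p$.
\end{remark}

\begin{remark}
For $t>q$, Fact \ref{fact:ck} and Corollary \ref{cor:size} show that vanishing error allows asymptotically more codewords than zero error.
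For example, binary codes for three random deletions reach $6\cdot2^n/n^3$ words, while $M^3(n)\lesssim4\cdot2^n/n^3$.
For two binary deletions, Theorem \ref{thm:main2} shows that any improvement of Levenshtein's constant must use pairs of deletions closer than $n^{4/5}$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main1} gives neither an explicit code nor a rate of convergence.
Fact \ref{fact:cover} enters it only through Theorem \ref{thm:critical}.
The exponents $1/4$ and $4/5$ have not been optimized.
We do not know whether Theorem \ref{thm:main2} extends to three or more deletions, or whether $M^2(n)\sim2^{n+1}/n^2$ holds for binary codes.
\end{remark}

\end{document}
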